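# ON LONG STEPS IN THE INERTIAL RELAXED CQ ALGORITHM WITH VANISHING RELAXATION AND SMOOTH CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang and Yu proved that the inertial relaxed CQ algorithm with step parameter $\rho<4$ remains strongly convergent when its relaxation parameter $\beta_k$ tends to zero, provided that the anchoring parameter $\gamma_k$ is $o(\beta_k)$ and not summable and the inertia is suitably small. We determine when the bound on $\rho$ can be removed in this regime. We consider problems in which $C$ is bounded, the constraint functions have Lipschitz gradients on bounded sets, and the violation of the output constraint is comparable to the $m$-th power of the distance to $A^{-1}(Q)$. If $m\le2$, every $\rho>0$ gives strong convergence to the minimum-norm solution. If $m>2$ and $\beta_k$ decreases slowly, this holds for all such problems if and only if the solution of $u_{k+1}=(1-\gamma_k)u_k+\beta_k^{m/(m-2)}$ tends to zero. Otherwise every $\rho<8$ still works, but for each $\rho>8$ there is a counterexample in $\ell^2$, started at a sufficiently large index. For $\beta_k=1/\sqrt k$ and $\gamma_k=1/k$, the critical step parameter drops from $\infty$ to $8$ exactly at $m=4$.

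**Keywords.** Counterexample; Error bound; Relaxed CQ algorithm; Split feasibility problem; Strong convergence.

## 1. INTRODUCTION

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. The split feasibility problem (SFP) of Censor and Elfving [1], in its level set form, asks for a point $x$ with
$$x\in C=\{x\in H_1: c(x)\le0\},\qquad Ax\in Q=\{y\in H_2:q(y)\le0\}. \tag{1.1}$$
As usual, $c$ and $q$ are convex and everywhere subdifferentiable, their subdifferentials are bounded on bounded sets, and the solution set $S$ is nonempty. We write
$$F=q\circ A,\qquad Z=A^{-1}(Q),\qquad \bar z=P_S(0).$$

Byrne's CQ algorithm [2] uses the projections onto $C$ and $Q$. Yang [3] replaced these sets by half-spaces, López *et al.* [4] introduced a self-adaptive step-size, and Dang *et al.* [5] added inertia. Gibali *et al.* [6] then proposed the strongly convergent method
$$\left[\begin{array}{l}w^k=x^k+\alpha_k(x^k-x^{k-1}),\\ v^k=P_{C_k}(w^k-\lambda_k\nabla f_k(w^k)),\\ x^{k+1}=(1-\beta_k-\gamma_k)w^k+\beta_kv^k,\end{array}\right.\qquad \lambda_k=\frac{\rho f_k(w^k)}{\|\nabla f_k(w^k)\|^2+\|w^k-P_{C_k}w^k\|^2}. \tag{1.2}$$
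Here $f_k(x)=\frac12\|(I-P_{Q_k})Ax\|^2$ and, for some $\xi^k\in\partial c(w^k)$ and $\zeta^k\in\partial q(Aw^k)$,
$$C_k=\{x: c(w^k)+\langle\xi^k,x-w^k\rangle\le0\},\qquad Q_k=\{y:q(Aw^k)+\langle\zeta^k,y-Aw^k\rangle\le0\}.$$
The inertial parameter is any $\alpha_k\in[0,\theta]$ with $\alpha_k\|x^k-x^{k-1}\|\le\varepsilon_k$, where $\theta<1$. We keep $\rho>0$ constant and put $\lambda_k=0$ if the denominator vanishes.

In [6], $\beta_k$ stays away from zero. Li, Wang and Yu [7] removed this restriction. In particular, their theorems cover the regime

(p1) $\beta_k,\gamma_k\in(0,1)$, $\beta_k\to0$, $\gamma_k/\beta_k\to0$ and $\sum_k\gamma_k=\infty$.

They proved that $x^k\to\bar z$ if $\rho<4$ and either $\varepsilon_k=o(\gamma_k)$ or $\sum_k\varepsilon_k<\infty$. Their model choice is $\beta_k=1/\sqrt k$, $\gamma_k=1/k$.

Under (p1), only a vanishing fraction of each step is taken, so one may ask whether any bound on $\rho$ is needed. Two lines of work bear on this question.

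The first concerns products of operators. Cegielski [8] showed that the product of a $\lambda$-relaxed cutter and a $\mu$-relaxed cutter with a common fixed point is a relaxed cutter when $\lambda\mu<4$; see also [9, 10, 11]. For (1.2), this corresponds to $\rho<8$.

The second concerns smooth minimization. Salzo [12] showed that the relaxed forward-backward method tolerates long steps if the product of the step-size and the relaxation parameter stays below $2/L$, where $L$ is the Lipschitz constant of the gradient. In continuous time, gradient projection tolerates any fixed step-size [13, 14]. These results do not cover (1.2). The sets $C_k$ vary, the anchoring term perturbs the descent, and the coefficient $\rho F/(2\|\nabla F\|^2)$ of $\nabla F$ may be unbounded near $Z$.

In this paper, we answer the question for the class $\mathcal P_m$, $m\ge1$, of problems (1.1) satisfying the following conditions, where $F_+=\max\{F,0\}$:

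(s1) $C$ is bounded;

(s2) $c$ and $q$ are differentiable, with gradients that are Lipschitz on bounded sets;

(s3) on each bounded set, $\operatorname{dist}(\cdot,Z)^m\le KF_+$ for some $K>0$;

(s4) on each bounded set, $F_+\le K\operatorname{dist}(\cdot,Z)^m$ for some $K>0$.

No regularity of the intersection $C\cap Z$ is assumed.

Theorem 3.2 shows that every $\rho>0$ works if $m\le2$. For $m>2$, the same is true if the anchoring outweighs $\beta_k^{m/(m-2)}$ in the sense of Definition 2.1. Condition (s4) is not needed when $m<4$. Theorem 4.1 shows that, for slowly decreasing $\beta_k$, this requirement on the anchoring is also necessary as soon as $\rho>8$. Thus the upper bound $\gamma_k=o(\beta_k)$ of [7] has an exact lower counterpart, which appears only for long steps.

## 2. PRELIMINARY

For a nonempty closed convex set $D$ and $z\in D$, we use the inequalities
$$\langle x-P_Dx,P_Dx-z\rangle\ge0,\qquad \langle x-y,P_Dx-P_Dy\rangle\ge\|P_Dx-P_Dy\|^2.$$
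If $\nabla f$ is $L$-Lipschitz on the segment $[x,y]$, then
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2. \tag{2.1}$$

**Lemma 2.1** ([15]). *Let $\Psi$ be a continuous convex function on a Hilbert space, let $\mu>0$, and let*
$$q(x)=\min_y\Big\{\Psi(y)+\frac{\|x-y\|^2}{2\mu}\Big\}.$$
*Then $q$ is convex and has a Lipschitz gradient. If $\zeta\in\partial\Psi(x-\mu\zeta)$, then $\nabla q(x)=\zeta$ and $q(x)=\Psi(x-\mu\zeta)+\frac\mu2\|\zeta\|^2$.*

**Definition 2.1.** Let $\gamma_k\in(0,1)$ and $\sum_k\gamma_k=\infty$. A nonnegative sequence $\{a_k\}$ is *negligible* if the solution of
$$u_{k+1}=(1-\gamma_k)u_k+a_k$$
tends to zero.

This property does not depend on the initial index or value. It implies $a_k\to0$, and it is preserved by sums and positive multiples.

**Lemma 2.2.** (i) *If $a_k=o(\gamma_k)$ or $\sum_ka_k<\infty$, then $\{a_k\}$ is negligible.*

(ii) *If $\{a_k\}$ is negligible and $y_{k+1}\le(1-\gamma_k)y_k+\epsilon\gamma_k+a_k$ for large $k$, then $\limsup_ky_k\le\epsilon$.*

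Part (i) is Xu's lemma [16]. Part (ii) follows by comparing $y_k-\epsilon$ with $u_k$. By (i), both conditions on the inertia in [7] imply

(p2) $\{\varepsilon_k\}$ is negligible.

## 3. CONVERGENCE ANALYSIS

Conditions (p1) and (p2) are in force throughout this section. The letter $K$ denotes positive constants independent of $k$. Put $\sigma=\rho/2$ and
$$F_k=F_+(w^k),\quad d_k=\|w^k-P_{C_k}w^k\|,\quad s^k=\lambda_k\nabla f_k(w^k),\quad r^k=w^k-v^k.$$
Then $x^{k+1}=(1-\gamma_k)w^k-\beta_kr^k$.

The formula for the projection onto $Q_k$ gives $s^k=\vartheta_kA^*\zeta^k$. Here $\vartheta_k=0$ if $F_k=0$, and otherwise
$$\vartheta_k=\frac{\sigma F_k^3}{F_k^2\|A^*\zeta^k\|^2+\|\zeta^k\|^4d_k^2}\le\frac{\sigma F_k}{\|A^*\zeta^k\|^2}, \tag{3.1}$$
with equality when $w^k\in C$. It follows that
$$\langle s^k,w^k-\bar z\rangle\ge\vartheta_kF_k\ge\|s^k\|^2/\sigma. \tag{3.2}$$
We measure the residual by $R_k=\|r^k\|^2+\vartheta_kF_k$.

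**Lemma 3.1.** *We have $\|r^k\|\le(2+\sigma)\|w^k-\bar z\|$ and*
$$\langle r^k,w^k-\bar z\rangle\ge R_k-\langle s^k,r^k\rangle\ge\big(1-\sqrt{\rho/8}\big)R_k. \tag{3.3}$$
*If $c(w^k)\ge0$, then also*
$$\langle r^k,w^k-\bar z\rangle\ge R_k/(2+\sigma). \tag{3.4}$$

*Proof.* We omit the index $k$. By (3.2), $\|s\|\le\sigma\|w-\bar z\|$. Since $\|v-\bar z\|\le\|w-s-\bar z\|$, the first claim follows.

The vector $n=r-s=(w-s)-v$ satisfies $\langle n,v-\bar z\rangle\ge0$. Hence
$$\langle r,w-\bar z\rangle\ge\vartheta F+\langle n,r\rangle=R-\langle s,r\rangle.$$
Moreover, $\|s\|\|r\|\le\sqrt{\sigma\vartheta F}\,\|r\|\le\frac{\sqrt\sigma}2R$. This proves (3.3).

If $n\ne0$, then $n$ is a positive multiple of $\xi$ and $\langle\xi,r\rangle=c(w)$. Thus $c(w)\ge0$ implies $\langle n,r\rangle\ge0$. Since $\|r\|^2\le\|s\|^2+2\langle n,r\rangle$, we get $R\le(1+\sigma)\vartheta F+2\langle n,r\rangle$, which yields (3.4). □

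**Lemma 3.2.** *Suppose that $\rho<8$ or that $C$ is bounded. Then $\{x^k\}$ and $\{w^k\}$ are bounded, and the following statements hold.*

(i) *$c_+(w^k)^2+F_k^4\le KR_k$.*

(ii) *Let $\{\delta_k\}$ be bounded, with $\limsup\delta_k\le0$ along every subsequence on which $R_k\to0$. Then $\gamma_k\delta_k\le o(\beta_kR_k+\gamma_k)$.*

(iii) *We have*
$$\|x^{k+1}-\bar z\|^2\le(1-\gamma_k)\|w^k-\bar z\|^2-2\beta_k\langle r^k,w^k-\bar z\rangle+o(\beta_kR_k+\gamma_k). \tag{3.5}$$

*Proof.* Let $k$ be large. If $\rho<8$ or $c(w^k)\ge0$, Lemma 3.1 gives $\beta_k\|r^k\|^2\le2(1-\gamma_k)\langle r^k,w^k-\bar z\rangle$. Therefore
$$\begin{aligned}\|x^{k+1}-\bar z\|&\le\|(1-\gamma_k)(w^k-\bar z)-\beta_kr^k\|+\gamma_k\|\bar z\|\\&\le(1-\gamma_k)\|x^k-\bar z\|+\gamma_k\|\bar z\|+\varepsilon_k.\end{aligned}$$
In the remaining case, $w^k$ lies in the bounded set $C$, so $\|x^{k+1}-\bar z\|\le K$ by Lemma 3.1. By induction, $\|x^k-\bar z\|\le K+u_k$ for a suitable $K$, where $u_k\ge0$ and $u_{k+1}=(1-\gamma_k)u_k+\varepsilon_k$. Boundedness follows from (p2).

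Part (i) follows from (3.1) and $c(w^k)\le\langle\xi^k,r^k\rangle$.

If (ii) fails, there is $\epsilon>0$ with $\gamma_k\delta_k\ge\epsilon(\beta_kR_k+\gamma_k)$ along a subsequence. On this subsequence $\delta_k\ge\epsilon$ and $R_k\le K\gamma_k/(\epsilon\beta_k)\to0$, a contradiction.

For (iii), we expand
$$\begin{aligned}\|x^{k+1}-\bar z\|^2={}&(1-2\gamma_k)\|w^k-\bar z\|^2-2\beta_k\langle r^k,w^k-\bar z\rangle\\&+2\gamma_k\langle\bar z,\bar z-w^k\rangle+\|\beta_kr^k+\gamma_kw^k\|^2.\end{aligned}$$
The last term is $o(\beta_kR_k+\gamma_k)$. Along a subsequence with $R_k\to0$, every weak cluster point of $w^k$ lies in $S$, by (i) and weak lower semicontinuity. Since $\bar z=P_S(0)$, part (ii) applies to $\delta_k=\langle\bar z,\bar z-w^k\rangle$. □

For long steps, the term $\langle s^k,r^k\rangle$ in (3.3) has to be compensated. We add a function of the constraint value to the squared distance. This idea comes from the continuous-time analysis in [13, 14], which uses the objective itself. Here a fractional power is needed. Put
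$$V=F_+^{2/m},\qquad \hat r^k=P_{C_k}w^k-v^k,\qquad a_k=\begin{cases}\beta_k^{m/(m-2)},&m>2,\\0,&m\le2.\end{cases}$$
Note that $\langle s^k,\hat r^k\rangle\ge\|\hat r^k\|^2$, and hence $\|\hat r^k\|\le\|s^k\|$.

**Lemma 3.3.** *Assume (s1)–(s3). Assume also that (s4) holds, or that $m<4$ and $F\ge0$. Then $V$ is Lipschitz on bounded sets, and there is $M>0$ such that, for large $k$,*
$$MV(x^{k+1})\le MV(w^k)-2\beta_k\langle s^k,\hat r^k\rangle+\delta_k(\beta_kd_k+\gamma_k)+Ka_k. \tag{3.6}$$
*Here $\delta_k\ge0$ is bounded and tends to zero along every subsequence on which $R_k\to0$.*

*Proof.* All estimates are made on a fixed large ball. Let $F(x)>0$ and $D=\operatorname{dist}(x,Z)$. Convexity and (s3) give
$$F(x)\le D\|\nabla F(x)\|\le KF(x)^{1/m}\|\nabla F(x)\|.$$
By (3.1), whenever $F_k>0$,
$$\vartheta_k\le KF_k^{2/m-1},\qquad\|s^k\|\le KF_k^{1/m}. \tag{3.7}$$

Under (s4), we have
$$D\|\nabla F(x)\|\le F\big(x+D\nabla F(x)/\|\nabla F(x)\|\big)\le KD^m.$$
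Hence $\|\nabla F\|\le KF^{1-1/m}$ on $\{F>0\}$, and $\sqrt V$ is Lipschitz. If instead $F\ge0$, then (2.1) gives $\|\nabla F\|\le KF^{1/2}$. In both cases,
$$\|\nabla V\|\le KF^{a}\quad\text{on }\{F>0\} \tag{3.8}$$
for some $a>0$, namely $a=1/m$ or $a=2/m-1/2$. In particular, $V$ is Lipschitz.

Let $y^k=w^k-\beta_k\hat r^k$. We first show that
$$MV(y^k)\le MV(w^k)-2\beta_k\langle s^k,\hat r^k\rangle+Ka_k. \tag{3.9}$$
If $F_k=0$, then $\hat r^k=0$ and there is nothing to prove. Otherwise, convexity, (3.1) and (2.1) give
$$(1-\sigma\beta_k)F_k\le F(y^k)\le F_k-\frac{\beta_k}{\vartheta_k}\langle s^k,\hat r^k\rangle+\frac L2\beta_k^2\|\hat r^k\|^2. \tag{3.10}$$

Suppose that $L\beta_k\vartheta_k\le1$. Then
$$\frac{F_k}2\le F(y^k)\le F_k-\frac{\beta_k}{2\vartheta_k}\langle s^k,\hat r^k\rangle.$$
By (3.7), the derivative of $t^{2/m}$ on $[F_k/2,F_k]$ is at least $\vartheta_k/K$. This gives (3.9) for a suitable $M$, which we now fix.

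Suppose that $L\beta_k\vartheta_k>1$. For large $k$, (3.7) forces $m>2$ and $F_k\le K\beta_k^{m/(m-2)}$. Consequently,
$$\beta_k\langle s^k,\hat r^k\rangle\le K\beta_kV(w^k)\le Ka_k.$$
Under (s4), the Lipschitz continuity of $\sqrt V$ and (3.7) give
$$V(y^k)\le(1+K\beta_k)V(w^k)\le V(w^k)+Ka_k.$$
If $m<4$, the concavity of $t^{2/m}$, (3.10) and (3.7) give
$$V(y^k)-V(w^k)\le K\beta_k^2F_k^{4/m-1}\le K\beta_k^{2+(4-m)/(m-2)}=Ka_k.$$
So (3.9) holds in this case too.

Finally, $\|x^{k+1}-y^k\|\le\beta_kd_k+K\gamma_k$, and $F\le F_k+K\beta_k$ on the segment between these two points. By (3.8) and (3.9), inequality (3.6) holds with $\delta_k=K(F_k+\beta_k)^a$. □

The first theorem is the analogue for (1.2) of the step-size bound in [8, 9, 10, 11]. We include it for comparison.

**Theorem 3.1.** *Assume (p1) and (p2). If $\rho<8$, then $x^k\to\bar z$ for every problem (1.1).*

*Proof.* By (3.3) and (3.5), for large $k$,
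$$\|x^{k+1}-\bar z\|^2\le(1-\gamma_k)\|x^k-\bar z\|^2+o(\gamma_k)+K\varepsilon_k.$$
Lemma 2.2 completes the proof. □

**Theorem 3.2.** *Assume (p1), (p2) and (s1)–(s3). If $m\ge4$, assume (s4). If $m>2$, assume that $\{\beta_k^{m/(m-2)}\}$ is negligible. Then, for every $\rho>0$, the sequence generated by (1.2) converges strongly to $\bar z$.*

*Proof.* We begin with two reductions. Suppose that $F(x_0)<0$ for some $x_0$. For $F(x)>0$, convexity along $[x,x_0]$ gives
$$\operatorname{dist}(x,Z)\le F(x)\|x-x_0\|/|F(x_0)|.$$
Since $F$ is Lipschitz on bounded sets, (s3) and (s4) then hold with $m=1$, and we use this value of $m$. Hence Lemma 3.3 applies in all cases.

If $c\ge0$ everywhere, then (3.4) holds for all $k$, and the proof of Theorem 3.1 applies. We may therefore assume that $c$ takes a negative value. Then $\|\nabla c\|$ is bounded away from zero on bounded subsets of $\{c>0\}$, so that
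$$d_k\le Kc_+(w^k). \tag{3.11}$$

Since $\langle\xi^k,r^k\rangle\ge c(w^k)$, inequality (2.1) yields
$$c_+(x^{k+1})\le(1-\beta_k)c_+(w^k)+K\beta_k^2R_k+K\gamma_k. \tag{3.12}$$
In particular,
$$c_+(x^{k+1})\le(1-\beta_k)c_+(x^k)+o(\beta_k)+K\varepsilon_k.$$
As $\beta_k\ge\gamma_k$ eventually, $\{\varepsilon_k\}$ is also negligible with respect to $\{\beta_k\}$. Lemma 2.2 gives $c_+(x^k)\to0$, and thus $d_k\to0$.

Fix $\epsilon\in(0,1)$ and define
$$W(x)=\|x-\bar z\|^2+MV(x)+\epsilon c_+(x).$$
Below, $K$ is independent of $\epsilon$. We need three estimates.

First,
$$\langle r^k,w^k-\bar z\rangle+\langle s^k,\hat r^k\rangle\ge R_k/(2+\sigma).$$
If $c(w^k)<0$, this follows from (3.3), because $\hat r^k=r^k$. Otherwise it follows from (3.4).

Second,
$$\delta_kd_k\le\tfrac\epsilon2c_+(w^k)+o(R_k).$$
By (3.11), the first term suffices when $\delta_k\le\epsilon/(2K)$. On the remaining large indices, $R_k$ stays away from zero while $d_k\to0$.

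Third, $\gamma_kV(w^k)=o(\beta_kR_k+\gamma_k)$ by Lemma 3.2.

We add (3.5), (3.6) and $\epsilon$ times (3.12), and use these estimates together with $\gamma_k\le\beta_k/2$. For large $k$, we obtain
$$W(x^{k+1})\le(1-\gamma_k)W(w^k)-\frac{2\beta_kR_k}{2+\sigma}+K\epsilon\gamma_k+Ka_k+o(\beta_kR_k+\gamma_k).$$
Since $W$ is Lipschitz on bounded sets, it follows that, for large $k$,
$$W(x^{k+1})\le(1-\gamma_k)W(x^k)+K\epsilon\gamma_k+K(a_k+\varepsilon_k).$$
By Lemma 2.2, $\limsup_k\|x^k-\bar z\|^2\le K\epsilon$. Letting $\epsilon\to0$ finishes the proof. □

**Remark 3.1.** Under (s1) and (s2), conditions (p1) and (p2) alone allow every $\rho>0$ in two common situations. One is that $q(Ax_0)<0$ for some $x_0\in H_1$, where $m=1$. The other is that $q(y)=\|y-b\|^2$ and $A$ has closed range, where $m=2$.

## 4. DEMONSTRATION OF SHARPNESS

We now show that the error term $a_k=\beta_k^{m/(m-2)}$ in Lemma 3.3 can produce an actual drift along the solution set. We use the following regularity condition, which holds for $\beta_k=k^{-b}$ with $0<b<1$:

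(p3) $\{\beta_k\}$ is nonincreasing and $1/\beta_{k+1}-1/\beta_k\to0$.

It implies $\beta_{k+1}/\beta_k=1-o(\beta_k)$.

**Theorem 4.1.** *Let $m>2$ and $\rho>8$, and assume (p1) and (p3). For every sufficiently large $k_0$, there are a problem in $\mathcal P_m$ and a starting point $x^{k_0}$ with the following properties. We have $H_1=H_2=\ell^2$ and $A=I$, the gradients of $c$ and $q$ are globally Lipschitz, and $S$ is a segment with endpoint $\bar z=0$. The sequence $\{x^k\}_{k\ge k_0}$ generated by (1.2) with $\alpha_k=0$ satisfies:*

(i) *if $\{a_k\}$ is not negligible, then $x^k$ does not converge to $\bar z$, even weakly;*

(ii) *if $\gamma_k=o(a_k)$, then $x^k$ converges strongly to the midpoint of $S$.*

The iterates will oscillate across a ridge of $q$ at a distance of order $\beta_k^{1/(m-2)}$ from $S$. The projection shortens the steps on one side of the ridge only, and for $\rho>8$ this sustains the oscillation. We construct the sequence first and the function $q$ afterwards. Smoothing a maximum of affine functions, with a new coordinate for each iteration, is a familiar device in complexity lower bounds [17]. Inequality (4.10) below is the smooth convex interpolation condition of [18].

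*Proof.* **Step 1. An auxiliary function.** Since $\sigma>4$, we can fix $\delta\in(0,1/24]$ with
$$(1-\delta)(1-2\delta)(1-12\delta)\sigma>4+5\delta^2. \tag{4.1}$$
For $p=(p_1,p_2)\in\mathbb R^2$, define
$$\varphi(p)=p_2+2\delta p_1,\qquad \ell_1=p_2+\varphi,\qquad \ell_2=p_2-\varphi/\delta,\qquad G=\max\{\ell_1,\ell_2\}.$$
Thus $\nabla\ell_1=(2\delta,2)$ and $\nabla\ell_2=(-2,1-1/\delta)$. Let
$$\mathcal K=\{p:p_2>0,\ |\varphi(p)|\le\delta p_2\}$$
and
$$\chi_0(p)=p_2-\frac{1-2\delta}{2\delta}p_1=p_2+\frac{1-2\delta}{4\delta^2}\big(p_2-\varphi(p)\big).$$
On $\mathcal K$, we have $p_2\le G\le2p_2$, and the ratio $\chi_0/p_2$ is positive and varies by a factor of at most $3/2$. Hence there are a positive multiple $\chi$ of $\chi_0$ and a constant $\Lambda$ such that
$$G\le\chi\le3G,\qquad\|p\|\le\tfrac\Lambda2\chi(p)\qquad\text{on }\mathcal K. \tag{4.2}$$

Let $\mathcal H=\{1,\delta,\delta^2,\dots\}$, and define the convex function
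$$\Phi(p,t)=\sup_{h\in\mathcal H}h^{m-1}\big(G(p)-h(1+\min\{t,1\})\big).$$
We write $X\asymp Y$ if $X/Y$ lies between positive constants independent of the point and of $k$ and $k_0$. If $0<G(p)\le1$ and $t\ge0$, the supremum is attained, and every maximizer $h$ satisfies
$$h\asymp G(p),\qquad\Phi(p,t)\asymp G(p)^m. \tag{4.3}$$
Indeed, a positive term requires $h<G$. A choice of $h\in(\delta G/4,G/4]$ gives a term of order $G^m$, and each term is at most $h^{m-1}G$.

**Step 2. Definition of the sequence.** We identify the space with $\mathbb R^2\oplus\mathbb R\oplus\ell^2$. Let $\{e_k\}$ be an orthonormal basis of the last factor. We construct points
$$x^k=(p^k,t_k,\nu_ke_k).$$
Write $G_k=G(p^k)$ and $\Phi_k=\Phi(p^k,t_k)$. Let $\eta_k$ be the largest element of $\mathcal H$ not exceeding $\beta_k^{1/(m-2)}$. For a small $\kappa>0$ to be fixed below, we shall maintain
$$\begin{gathered}p^k\in\mathcal K,\qquad\chi(p^k)\ge\frac{\eta_k}2,\qquad\|p^k\|\le\Lambda\beta_k^{1/(m-2)},\\ 0\le t_k\le2,\qquad\frac12\le\frac{\nu_k}{\kappa\beta_kG_k}\le2.\end{gathered} \tag{4.4}$$
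These relations imply
$$G_k\asymp\|p^k\|\asymp\beta_k^{1/(m-2)}. \tag{4.5}$$
We start with $\varphi(p^{k_0})=0$, $\chi(p^{k_0})=\eta_{k_0}$, $t_{k_0}=0$ and $\nu_{k_0}=\kappa\beta_{k_0}G_{k_0}$.

Suppose that (4.4) holds at $k$. Let $i=1$ if $\varphi(p^k)\ge0$, and $i=2$ otherwise. Let $h_k$ be a maximizer in the definition of $\Phi_k$. The affine function
$$L_k(p,t)=\begin{cases}h_k^{m-1}\big(\ell_i(p)-h_k(1+t)\big),&t_k<1,\\ h_k^{m-1}\big(\ell_i(p)-2h_k\big),&t_k\ge1,\end{cases}$$
satisfies $L_k\le\Phi$ and $L_k(p^k,t_k)=\Phi_k$. Its gradient $n^k$ has norm $\asymp G_k^{m-1}$. Put
$$\nu_{k+1}=\kappa\beta_kG_k,\qquad E_k=\frac{(1-\gamma_k)(1-\gamma_k-\sigma\beta_k)\nu_k^2+\nu_{k+1}^2}{\beta_k^2}.$$
For large $k_0$, we have $\kappa^2G_k^2\le E_k\le5\kappa^2G_k^2$. Consider the equation
$$\omega(1-\omega)=\frac{E_k\|n^k\|^2}{\sigma^2\Phi_k^2}. \tag{4.6}$$
By (4.3), its right side is $\asymp\kappa^2$, with constants independent of $\kappa$. We fix $\kappa$ so small that there are always two roots in $(0,1)$, the smaller being at most $\min\{\delta,1/\sigma\}$. Both roots are then bounded away from zero. From now on, constants may depend on $\kappa$, and $k_0$ is chosen after $\kappa$.

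Let $\omega_k$ be the larger root if $\chi(p^k)\le\eta_k$, and the smaller root otherwise. Define
$$\vartheta_k=\frac{\omega_k\sigma\Phi_k}{\|n^k\|^2}\asymp G_k^{2-m},\qquad\tau_k=\vartheta_kh_k^{m-1}\asymp G_k.$$
Then set
$$p^{k+1}=(1-\gamma_k)p^k+\beta_k\Delta^k,\qquad\Delta^k=\begin{cases}\big(-2\delta\tau_k,\,-\min\{2\tau_k,p_2^k\}\big),&i=1,\\ \big(2\tau_k,\,(1/\delta-1)\tau_k\big),&i=2,\end{cases} \tag{4.7}$$
and
$$t_{k+1}=\begin{cases}(1-\gamma_k)t_k+\beta_k\tau_kh_k,&t_k<1,\\(1-\gamma_k)t_k,&t_k\ge1.\end{cases} \tag{4.8}$$

**Step 3. Verification of (4.4).** We have $\|p^{k+1}-p^k\|\le K\beta_kG_k$. Hence $G_{k+1}/G_k=1+O(\beta_k)$, and the last relation in (4.4) persists. The bounds on $t_{k+1}$ follow from (4.8).

If $i=1$, both components of $\Delta^k$ are negative, so the inequality $\varphi-\delta p_2\le0$ is preserved. Moreover,
$$\varphi(p^{k+1})+\delta p_2^{k+1}\ge\big((1-\gamma_k)\delta-K\beta_k\big)p_2^k>0.$$
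If $i=2$, both components are positive, so $\varphi+\delta p_2\ge0$ is preserved. Moreover,
$$\varphi(p^{k+1})-\delta p_2^{k+1}\le-\big((1-\gamma_k)\delta-K\beta_k\big)p_2^k<0.$$
Thus $p^{k+1}\in\mathcal K$. It remains to check the bounds on $\chi(p^{k+1})$ and $\|p^{k+1}\|$.

*Case 1: $\chi(p^k)\le\eta_k$.* By (4.2), $\|p^k\|\le\frac\Lambda2\beta_k^{1/(m-2)}$, which gives the bound on $\|p^{k+1}\|$.

Also $\eta_k/6\le G_k\le\eta_k$. In the supremum defining $\Phi_k$, the terms with $h\ge\eta_k$ are nonpositive. The term with $h=\delta\eta_k$ is at least $h^{m-1}G_k/2$, so it exceeds all terms with smaller $h$. Hence $h_k=\delta\eta_k$ and
$$\tau_k\ge\frac{(1-\delta)\sigma(1-12\delta)G_k}{\|\nabla\ell_i\|^2+\delta^2}.$$
If $i=1$, then (4.1) and $p_2^k\le G_k$ give
$$\chi_0(\Delta^k)\ge(1-2\delta)\tau_k-p_2^k\ge G_k/K.$$
If $i=2$, then $\chi_0(\Delta^k)=\tau_k\ge G_k/K$. Since $\gamma_k=o(\beta_k)$, in both cases
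$$\chi(p^{k+1})\ge\chi(p^k)\ge\eta_{k+1}/2.$$

*Case 2: $\chi(p^k)>\eta_k$.* Here $\chi(p^{k+1})\ge(1-K\beta_k)\eta_k\ge\eta_{k+1}/2$.

Since $\omega_k\le1/\sigma$, we have $\tau_k\le G_k/\|\nabla\ell_i\|^2\le p_2^k/2$. Therefore $\Delta^k=-\tau_k\nabla\ell_i$, and
$$\|p^{k+1}\|^2\le\|p^k\|^2-\beta_k\tau_kG_k(2-2\gamma_k-\beta_k)\le(1-\beta_k/K)\|p^k\|^2.$$
As $\beta_{k+1}/\beta_k=1-o(\beta_k)$, the bound on $\|p^{k+1}\|$ follows. This completes the induction.

**Step 4. Construction of $q$.** Define
$$\zeta^k=\Big(n^k,\ \frac{(1-\gamma_k)\nu_ke_k-\nu_{k+1}e_{k+1}}{\beta_k\vartheta_k}\Big).$$
Then $\|\zeta^k\|\le KG_k^{m-1}$. Let $T_k$ be the affine function with gradient $\zeta^k$ such that $T_k(p,t,0)=L_k(p,t)$. We have
$$T_k(x^k)=\Phi_k+\frac{(1-\gamma_k)\nu_k^2}{\beta_k\vartheta_k},$$
and (4.6) gives
$$\vartheta_k\|\zeta^k\|^2-\sigma T_k(x^k)=\frac{\|n^k\|^2\vartheta_k^2-\sigma\Phi_k\vartheta_k+E_k}{\vartheta_k}=0. \tag{4.9}$$

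We claim that, for all sufficiently small $\mu>0$,
$$T_k(x^k)-T_j(x^k)\ge\tfrac\mu2\|\zeta^j-\zeta^k\|^2\qquad\text{for all }j,k\ge k_0. \tag{4.10}$$
Let $j\ne k$. The coefficient of $e_k$ in $\zeta^j$ is nonpositive, so $T_j(x^k)\le L_j(p^k,t_k)\le\Phi_k$. By (4.5), the left side of (4.10) is therefore at least
$$\frac{(1-\gamma_k)\nu_k^2}{\beta_k\vartheta_k}\asymp\beta_kG_k^m\asymp G_k^{2m-2}.$$
This suffices when $h_j\le2G_k$, because then $\|\zeta^j-\zeta^k\|\le KG_k^{m-1}$. When $h_j>2G_k$, we have
$$T_j(x^k)\le h_j^{m-1}(G_k-h_j)\le-h_j^m/2,\qquad\|\zeta^j-\zeta^k\|^2\le Kh_j^{2m-2}\le Kh_j^m.$$
Since $T_k(x^k)>0$, the claim follows.

Let $Z=\{(0,t,0):0\le t\le2\}$ and
$$\Psi(x)=\max\Big\{\mu\operatorname{dist}(x,Z)^m,\ \sup_{k\ge k_0}\big(T_k(x)+\tfrac\mu2\|\zeta^k\|^2\big)\Big\}.$$
On $Z$ we have $T_k\le-h_k^m$. Hence, for small $\mu$ and $D=\operatorname{dist}(x,Z)$,
$$T_k(x)+\tfrac\mu2\|\zeta^k\|^2\le Kh_k^{m-1}D-\tfrac12h_k^m\le K'D^m.$$
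Thus $\Psi$ is convex and bounded on bounded sets, and so it is continuous.

Let $q$ be the function associated with $\Psi$ and $\mu$ in Lemma 2.1. Then
$$\min\Big\{\mu(D/2)^m,\ \frac{D^2}{8\mu}\Big\}\le q(x)\le\Psi(x)\le KD^m.$$
Therefore $Q=Z$, and (s3) and (s4) hold.

Consider the point $x^k-\mu\zeta^k$. Inequality (4.10) says precisely that the $k$-th affine function in the definition of $\Psi$ is the largest one there. Its value is $T_k(x^k)-\frac\mu2\|\zeta^k\|^2$, which is at least $\Phi_k/2$ for small $\mu$. The distance of this point to $Z$ is at most $KG_k$. So, for small $\mu$ independent of $k$, this affine function also dominates the distance term. Consequently $\zeta^k\in\partial\Psi(x^k-\mu\zeta^k)$, and Lemma 2.1 gives
$$q(x^k)=T_k(x^k)>0,\qquad\nabla q(x^k)=\zeta^k. \tag{4.11}$$

**Step 5. Conclusion.** Let $B$ be the closed ball of radius $4$ about the origin, and put
$$c(x)=-p_2+\operatorname{dist}(x,B)^2.$$
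This function is convex with a Lipschitz gradient, and $C$ is bounded and contains $Z$. Hence the problem belongs to $\mathcal P_m$, with $S=Z$ and $\bar z=0$.

Every $x^k$ lies in the interior of $B$ and has $p_2^k>0$. Thus $x^k\in C$ and $C_k=\{x:p_2\ge0\}$. By (3.1), (4.9) and (4.11), the algorithm at $w^k=x^k$ computes $s^k=\vartheta_k\zeta^k$. The vector $r^k$ agrees with $s^k$, except that its $p_2$-component is capped at $p_2^k$. By (4.7), (4.8) and the definition of $\zeta^k$, the next iterate is exactly $x^{k+1}$.

By (4.3) and (4.5), $\beta_k\tau_kh_k\asymp a_k$. If $x^k\rightharpoonup0$, then $t_k\to0$, and (4.8) gives
$$t_{k+1}\ge(1-\gamma_k)t_k+a_k/K$$
for large $k$. By comparison, $\{a_k\}$ is negligible. This proves (i).

Now let $\gamma_k=o(a_k)$. For large $k$, the increment $t_{k+1}-t_k$ is at least $\gamma_k$ when $t_k<1$, and at most $-\gamma_k$ when $t_k\ge1$. The increments tend to zero and $\sum_k\gamma_k=\infty$, so $t_k\to1$. Since $p^k\to0$ and $\nu_k\to0$, part (ii) follows. □

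For given $\{\beta_k\}$, $\{\gamma_k\}$ and $\{\varepsilon_k\}$, call $\rho$ *admissible for $\mathcal P_m$* if (1.2) converges strongly to $\bar z$ for every problem in $\mathcal P_m$, every starting index, all starting points and all permitted $\alpha_k$. Theorems 3.1, 3.2 and 4.1 give the following characterization.

**Corollary 4.1.** *Let $m>2$ and assume (p1)–(p3). Every $\rho<8$ is admissible for $\mathcal P_m$, and the following statements are equivalent:*

(i) *every $\rho>0$ is admissible for $\mathcal P_m$;*

(ii) *some $\rho>8$ is admissible for $\mathcal P_m$;*

(iii) *$\{\beta_k^{m/(m-2)}\}$ is negligible.*

**Example 4.1.** Let $\beta_k=k^{-b}$ and $\gamma_k=k^{-g}$ with $0<b<g\le1$, and assume (p2). For $m>2$, we have $a_k=o(\gamma_k)$ if $mb>(m-2)g$. Otherwise $a_k\ge\gamma_k$, so $\{a_k\}$ is not negligible. The supremum of the admissible values of $\rho$ is therefore
$$\rho^*=\begin{cases}\infty,&m<2g/(g-b),\\ 8,&m\ge2g/(g-b).\end{cases}$$
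For the choice $\beta_k=1/\sqrt k$, $\gamma_k=1/k$ of [7], the transition occurs at $m=4$. For this choice, and whenever $b\le g/2$, the formula remains true if (s4) is dropped from the definition of the class, because Theorem 3.2 does not use it for $m<4$.

**Remark 4.1.** We have not decided the single value $\rho=8$ when condition (iii) of Corollary 4.1 fails, nor whether (s4) is needed in Theorem 3.2 for $m\ge4$. The example in Theorem 4.1 is infinite-dimensional, so the necessity of (iii) is not asserted in a fixed finite dimension.
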